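# Sparse Schur complements for a class of complex symmetric linear systems: linear size and the optimal accuracy exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=W+e^{i\varphi}T$ with $0<\varphi<\pi$, where $W+T$ is positive definite and the real symmetric matrices $W$ and $T$ have factor width at most two. This holds, for instance, if they are diagonally dominant with nonnegative diagonal. We prove that every Schur complement of $A$ of order $k$ can be approximated, to relative accuracy $\varepsilon$ in the energy norm, by a matrix with $O(k\varepsilon^{-\kappa})$ nonzero entries. Here $\kappa=2\pi/(\pi-\varphi)$, and the constant depends only on $\varphi$. We also prove that $\Omega(k(\varepsilon\log(1/\varepsilon))^{-\kappa})$ entries are necessary in the worst case, when $\varepsilon$ is small and $k$ exceeds a quasi-polynomial function of $1/\varepsilon$. For matrices $W+iT$ of this class the optimal exponent is therefore 4, whereas it is 2 for real matrices.

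**Keywords:** complex linear systems; Schur complement; Kron reduction; spectral sparsification; preconditioning

## 1. INTRODUCTION

We are concerned with the complex symmetric system
$$
Au\equiv(W+e^{i\varphi}T)u=b,\qquad u,b\in\mathbb C^n,\qquad 0<\varphi<\pi, \tag{1}
$$
where $W,T\in\mathbb R^{n\times n}$ are symmetric positive semidefinite and $W+T$ is positive definite. The main case is $\varphi=\pi/2$, that is, $A=W+iT$. It occurs in time-harmonic diffusion, in damped vibration and in alternating-current networks [1–3].

A successful approach to this case is to reduce it to real positive definite problems. Examples are the method of Axelsson and Kucherov [1], the MHSS method of Bai, Benzi and Chen [2], and the GSOR method [4]. Hezari, Edalatpour and Salkuyeh [5] multiply the system by $\omega-i$ before applying GSOR. With $u=x+iy$ and $(\omega-i)b=\tilde p+i\tilde q$, their PGSOR method reads
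$$
\begin{cases}
(\omega W+T)x^{(l+1)}=(1-\alpha)(\omega W+T)x^{(l)}+\alpha(\omega T-W)y^{(l)}+\alpha\tilde p,\\
(\omega W+T)y^{(l+1)}=(1-\alpha)(\omega W+T)y^{(l)}-\alpha(\omega T-W)x^{(l+1)}+\alpha\tilde q.
\end{cases}
$$
For positive definite $W$ and optimal parameters, they prove that its convergence factor is below $3-2\sqrt2\approx0.172$. Thus iterative solution with $A$ is essentially no harder than with the real matrix $\omega W+T$.

It is natural to ask whether the same is true of *elimination*. Partition $A$ with a leading block of order $k$, and let
$$
S=A_{11}-A_{12}A_{22}^{-1}A_{21}. \tag{2}
$$
This matrix is usually dense, and such matrices dominate the cost of sparse factorization and of substructuring. In circuit and power system analysis, (2) is called Kron reduction [6], and preserving sparsity under reduction is a central practical concern [7].

For real matrices there is a good theory in the following class. A real symmetric matrix has *factor width at most two* [8] if it is a sum of matrices $vv^\top$, where each real vector $v$ has at most two nonzero entries. We denote this cone by $\mathcal F$. It contains the symmetric diagonally dominant matrices with nonnegative diagonal and, by diagonal scaling, the symmetric positive definite M-matrices. In particular, it contains $W$ and $T$ in all four test problems of [5].

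The cone $\mathcal F$ is closed under elimination. Hence, by the theorem of Batson, Spielman and Srivastava [9], its Schur complements have approximations of relative accuracy $\varepsilon$ with $O(k/\varepsilon^2)$ nonzeros. For Laplacian sparsifiers this order cannot be improved [9]. Sparse Schur complements underlie fast algorithms for diagonally dominant matrices and Hermitian connection Laplacians [10, 11], and for directed Eulerian Laplacians [12].

Each of these works uses a class that elimination preserves, and complex networks do not form such a class. Join one interior node to two terminals by the admittance $i$ and to the ground by the admittance $1$. Eliminating this node connects the terminals by the admittance $(-1+2i)/5$, which has a negative real part. For small $\varepsilon$, we know of no earlier bound for complex networks that is independent of $n$ and better than $k^2$.

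In this paper we determine the optimal dependence on $k$ and the optimal exponent of $\varepsilon$. Call $(W,T)$ *admissible* if $W,T\in\mathcal F$ and $W+T$ is positive definite. Up to a scalar factor, every connected grounded network whose admittances lie in a sector of opening $\varphi$ gives a matrix (1) with an admissible pair. Let $S_0$ be the Schur complement of $W+T$ for the same partition. A matrix $\tilde S\in\mathbb C^{k\times k}$ is an *$\varepsilon$-approximation* of $S$ if
$$
\|S_0^{-1/2}(S-\tilde S)S_0^{-1/2}\|_2\le\varepsilon .
$$
Let $N_\varphi(k,\varepsilon)$ be the least number of nonzeros that suffices for all admissible pairs of all orders $n\ge k$. We prove that
$$
c\,k\Big(\varepsilon\log\frac1\varepsilon\Big)^{-\kappa}\le N_\varphi(k,\varepsilon)\le C\,k\,\varepsilon^{-\kappa},\qquad \kappa=\frac{2\pi}{\pi-\varphi}. \tag{3}
$$
The upper bound holds for all $k$ and all $0<\varepsilon<1$. The lower bound holds for sufficiently small $\varepsilon$ and $k\ge\exp(C\log^{12}(1/\varepsilon))$. So linear size survives the passage from $W+T$ to $W+iT$, but the price of accuracy rises from $\varepsilon^{-2}$ to $\varepsilon^{-4}$, up to logarithms.

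The upper bound starts from the real family $\omega W+T$ of [5]. Instead of selecting one optimal $\omega$, we combine the Schur complements for a geometric sequence of values. The weights come from the sampling formula with a Gaussian multiplier [13], and their size reflects the classical conditioning of analytic continuation [14]. The lower bound uses the heat semigroup of the discrete cube at complex times. The interplay of row sums and spectral norms that it exploits is familiar from Pisier's work [15, 16].

We put $\theta=\varphi/2$. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\varphi$. For positive definite $M$ we write $\|E\|_M=\|M^{-1/2}EM^{-1/2}\|_2$. The Frobenius norm, the trace norm and the largest absolute row sum are $\|E\|_F$, $\|E\|_{\rm tr}$ and $\|E\|_\infty$. The number of nonzero entries is $\operatorname{nnz}(E)$, and $\preceq$ is the semidefinite order.

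Section 2 proves the upper bound and derives its consequences for preconditioning and computation. Section 3 gives the examples that prove the lower bound. Section 4 contains concluding remarks.

## 2. SPARSE APPROXIMATION OF THE SCHUR COMPLEMENT

We first recall two results on real matrices. The second is needed only in Corollary 2.2.

**Theorem 2.1** (see [9])
Let $M=\sum_e v_ev_e^\top$ be a finite sum with $v_e\in\mathbb R^k$, and let $0<\delta<1$. There are weights $w_e\ge0$, at most $10k/\delta^2$ of them nonzero, such that
$$
(1-\delta)M\preceq\sum_e w_ev_ev_e^\top\preceq(1+\delta)M .
$$

**Theorem 2.2** (see [11])
Let a connected graph with $n$ vertices and $m$ positively weighted edges be given, and let $M$ be the Schur complement of its Laplacian onto $k$ vertices. Let $0<\delta\le1/2$ and $0<p<1$. There is a randomized algorithm which, with probability at least $1-p$, uses $(m+n\delta^{-2})\operatorname{polylog}(n/p)$ arithmetic operations and returns a Laplacian $\tilde M$ with $O(k\delta^{-2}\log(n/p))$ nonzeros and $e^{-\delta}M\preceq\tilde M\preceq e^{\delta}M$.

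For an admissible pair and $s\in\mathbb C\setminus(-\infty,0]$, let $S(s)$ be the Schur complement of $W+sT$. Thus $S=S(e^{i\varphi})$ and $S_0=S(1)$. The next two lemmas are forms of the classical star–mesh transformation and Foster expansion. We include their short proofs.

**Lemma 2.1**
For every $s>0$ we have $S(s)\in\mathcal F$.

*Proof*
The matrix $W+sT$ is positive definite and belongs to $\mathcal F$. By induction, it is enough to eliminate one variable $x_n$ from its quadratic form. The squares that contain $x_n$ have the form $(a_ex_n+\ell_e)^2$, where $\ell_e$ is a multiple, possibly zero, of one other variable. By Lagrange's identity,
$$
\min_{x_n}\sum_e(a_ex_n+\ell_e)^2=\frac{\sum_{e<f}(a_e\ell_f-a_f\ell_e)^2}{\sum_ea_e^2}.
$$
Each square on the right involves at most two variables. $\qquad\Box$

**Lemma 2.2**
Put $g_\tau(s)=s/(1-\tau+\tau s)$. There are finitely many numbers $\tau_l\in[0,1]$ and real matrices $P_l\succeq0$ such that
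$$
S(s)=\sum_l g_{\tau_l}(s)P_l,\qquad \sum_lP_l=S_0. \tag{4}
$$
Moreover, for all complex numbers $z_l$,
$$
\Big\|\sum_lz_lP_l\Big\|_{S_0}\le\max_l|z_l|. \tag{5}
$$

*Proof*
Let $H=W+T$. Choose a real matrix $V_2$ with $V_2^\top H_{22}V_2=I$ and $V_2^\top T_{22}V_2=\operatorname{diag}(\tau_l)$. Then $0\le\tau_l\le1$. Set
$$
U=\begin{bmatrix}I\\-H_{22}^{-1}H_{21}\end{bmatrix},\qquad V=\begin{bmatrix}0\\V_2\end{bmatrix},
$$
so that $U^\top HU=S_0$ and $U^\top HV=0$. Congruence by $[U\ V]$ does not change the Schur complement of $W+sT=H+(s-1)T$. With $v_l$ the columns of $V$ and $y_l=U^\top Tv_l$, we obtain
$$
S(s)=S_0+(s-1)U^\top TU-\sum_l\frac{(s-1)^2}{1-\tau_l+\tau_ls}\,y_ly_l^\top .
$$
If $\tau_l=0$, then $Tv_l=0$. If $\tau_l=1$, then $Wv_l=0$ and $Tv_l=Hv_l$. In both cases $y_l=0$. For $0<\tau<1$ we have
$$
-\frac{(s-1)^2}{1-\tau+\tau s}=\frac{g_\tau(s)}{\tau(1-\tau)}-\frac s\tau-\frac1{1-\tau}.
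$$
Hence $S(s)=P'+sP''+\sum_{0<\tau_l<1}g_{\tau_l}(s)P_l$ with $P_l=y_ly_l^\top/(\tau_l(1-\tau_l))$. The matrices $P'=\lim_{s\downarrow0}S(s)$ and $P''=\lim_{s\to+\infty}S(s)/s$ are positive semidefinite. Since $g_1=1$, $g_0(s)=s$ and $g_\tau(1)=1$, this proves (4).

The matrices $\hat P_l=S_0^{-1/2}P_lS_0^{-1/2}$ are positive semidefinite with sum $I$. For unit vectors $x,y\in\mathbb C^k$,
$$
\sum_l|x^H\hat P_ly|\le\sum_l(x^H\hat P_lx)^{1/2}(y^H\hat P_ly)^{1/2}\le1,
$$
which gives (5). $\qquad\Box$

For $s>0$ we have $0<g_\tau(s)\le1+s$. Also, $e^{-i\theta}g_\tau(e^{i\varphi})$ is the reciprocal of $(1-\tau)e^{-i\theta}+\tau e^{i\theta}$, a number with real part $\cos\theta$ and modulus at most one. Lemma 2.2 therefore yields
$$
S(s)\preceq(1+s)S_0\quad(s>0),\qquad \operatorname{Re}(e^{-i\theta}S)\succeq\cos\theta\,S_0,\qquad \|S\|_{S_0}\le\sec\theta. \tag{6}
$$

We now recover $g_\tau(e^{i\varphi})$ from values at positive arguments, with weights that do not depend on $\tau$.

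**Lemma 2.3**
Let $\beta\ge1$ and $x_0\in\mathbb R$. For $j\in\mathbb Z$ define
$$
x_j=x_0+\frac{j\pi}\beta,\qquad \gamma_j=\frac{\sin\beta(i\varphi-x_j)}{\beta(i\varphi-x_j)}\,e^{-(i\varphi-x_j)^2},
$$
and let $\mathcal J=\{j:|x_j|\le\sqrt{2\pi\beta}\}$. There is a constant $C_1\ge1$ such that
$$
\sum_{j\in\mathcal J}|\gamma_j|(1+e^{x_j})\le C_1e^{\varphi\beta} \tag{7}
$$
and, for every $\tau\in[0,1]$,
$$
\Big|g_\tau(e^{i\varphi})-\sum_{j\in\mathcal J}\gamma_jg_\tau(e^{x_j})\Big|\le C_1e^{-(\pi-\varphi)\beta}. \tag{8}
$$

*Proof*
We use $\sinh|\operatorname{Im}z|\le|\sin z|\le e^{|\operatorname{Im}z|}$. It gives
$$
|\gamma_j|\le\frac{e^{\varphi\beta}}{\beta\varphi}\,e^{\varphi^2-x_j^2}.
$$
An interval of length one contains at most $2\beta$ nodes, so $\beta^{-1}\sum_j(1+e^{x_j})e^{-x_j^2/2}\le C$. This proves (7). For $j\notin\mathcal J$ we have $e^{-x_j^2/2}\le e^{-\pi\beta}$, and hence
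$$
\sum_{j\notin\mathcal J}|\gamma_j|\,g_\tau(e^{x_j})\le Ce^{-(\pi-\varphi)\beta}.
$$
It remains to prove (8) with the sum taken over all integers.

Apply the residue theorem to
$$
\Psi(x)=\frac{\sin\beta(i\varphi-x_0)}{\sin\beta(x-x_0)}\,\frac{e^{-(x-i\varphi)^2}}{x-i\varphi}\,g_\tau(e^x)
$$
on rectangles whose horizontal sides lie on $\operatorname{Im}x=\pm2\pi$ and whose vertical sides pass midway between nodes. On the vertical sides $|\sin\beta(x-x_0)|\ge1$. For fixed $\tau$, the Gaussian factor makes their contribution vanish as they move to infinity. On the horizontal sides $e^x$ is positive, so $|g_\tau(e^x)|\le1+e^{\operatorname{Re}x}$. These sides contribute at most $Ce^{\varphi\beta}/\sinh2\pi\beta$ in modulus.

The residue at $i\varphi$ is $g_\tau(e^{i\varphi})$, and the residue at $x_j$ is $-\gamma_jg_\tau(e^{x_j})$. If $0<\tau<1$, there are two further simple poles $a\pm i\pi$, where $e^a=(1-\tau)/\tau$. At each of them $g_\tau(e^x)$ has residue $1/\tau=1+e^a$. The residue of $\Psi$ there has modulus at most
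$$
\frac{e^{\varphi\beta}}{\sinh\pi\beta}\,\frac{e^{4\pi^2-a^2}}{\pi-\varphi}\,(1+e^a)\le Ce^{-(\pi-\varphi)\beta},
$$
uniformly in $a$. There are no other poles in the strip, and (8) follows. $\qquad\Box$

**Theorem 2.3**
Let $(W,T)$ be admissible, $0<\varphi<\pi$ and $0<\varepsilon<1$. Every Schur complement $S$ of $W+e^{i\varphi}T$ of order $k$ has a complex symmetric $\varepsilon$-approximation $\tilde S$ with
$$
\operatorname{nnz}(\tilde S)\le C\,k\,\varepsilon^{-2\pi/(\pi-\varphi)}.
$$

*Proof*
In Lemma 2.3 take $x_0=0$, and set
$$
\beta=\max\Big\{1,\frac{\log(2C_1/\varepsilon)}{\pi-\varphi}\Big\},\qquad \Lambda=C_1e^{\varphi\beta},\qquad \delta=\frac\varepsilon{8\Lambda}. \tag{9}
$$
Then $\Lambda\le C\varepsilon^{-\varphi/(\pi-\varphi)}$, and so $\delta^{-2}\le C\varepsilon^{-\kappa}$. By (4), (5) and (8),
$$
\Big\|S-\sum_{j\in\mathcal J}\gamma_jS(e^{x_j})\Big\|_{S_0}\le\frac\varepsilon2. \tag{10}
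$$

Write $\gamma_j=\sum_{r=0}^3i^r\gamma_{jr}$ with $0\le\gamma_{jr}\le|\gamma_j|$. The sum in (10) then equals $\sum_{r=0}^3i^rM_r$, where
$$
M_r=\sum_{j\in\mathcal J}\gamma_{jr}S(e^{x_j}).
$$
By Lemma 2.1 we have $M_r\in\mathcal F$, and by (6) and (7) we have $M_r\preceq\Lambda S_0$.

Apply Theorem 2.1 to a representation of $M_r$ by vectors with at most two nonzero entries. This gives a real symmetric matrix $\tilde M_r$ with at most $40k/\delta^2$ nonzeros and
$$
\|M_r-\tilde M_r\|_{S_0}\le\delta\Lambda=\varepsilon/8.
$$
The matrix $\tilde S=\sum_{r=0}^3i^r\tilde M_r$ has the required properties. $\qquad\Box$

**Remark 2.1**
With $\omega_j=e^{-x_j}$, the matrix $W+e^{x_j}T$ is a positive multiple of the PGSOR matrix $\omega_jW+T$. The construction thus consists of $O(\log^{3/2}(2/\varepsilon))$ independent real eliminations, followed by four real sparsifications. It requires no eigenvalue estimates.

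For a nonsingular preconditioner $P$, the iteration $v^{(l+1)}=v^{(l)}+P^{-1}(f-Sv^{(l)})$ for the reduced system $Sv=f$ has, in the energy norm of $S_0$, the contraction factor
$$
\varrho(P)=\|S_0^{1/2}(I-P^{-1}S)S_0^{-1/2}\|_2 .
$$

**Corollary 2.1**
Under the assumptions of Theorem 2.3, there is a nonsingular complex symmetric $P$ with $\varrho(P)\le\varepsilon$ and $\operatorname{nnz}(P)\le Ck\varepsilon^{-\kappa}$.

*Proof*
Let $P$ be the approximation of Theorem 2.3 with accuracy $\frac12\varepsilon\cos\theta$. Put $\hat P=S_0^{-1/2}PS_0^{-1/2}$ and $\hat S=S_0^{-1/2}SS_0^{-1/2}$. By (6), the Hermitian part of $e^{-i\theta}\hat P$ is at least $\frac12\cos\theta\,I$. Thus $\|\hat P^{-1}\|_2\le2\sec\theta$, and $\varrho(P)=\|\hat P^{-1}(\hat P-\hat S)\|_2\le\varepsilon$. $\qquad\Box$

At the cost of logarithmic factors, the construction can be carried out for networks without forming the exact Schur complements. It also serves a whole band of frequencies at once.

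**Corollary 2.2**
Let $(W,T)$ be admissible, with $W$ and $T$ diagonally dominant and with nonpositive off-diagonal entries. Let $\nu_{\max}\ge1$, $0<\varepsilon<1$, $0<p\le1/2$ and $\ell=\log(2/\varepsilon)$. There is a number $J\le C(\ell^{3/2}+\ell\log\nu_{\max})$ for which the following holds with probability at least $1-p$. A randomized algorithm computes, in
$$
CJ\big(\operatorname{nnz}(W+T)+n\varepsilon^{-\kappa}\big)\operatorname{polylog}(nJ/p)
$$
arithmetic operations, $J$ real matrices with at most $Ck\varepsilon^{-\kappa}\log(nJ/p)$ nonzeros each. For every $\nu\in[1,\nu_{\max}]$, an explicit linear combination $\tilde S_\nu$ of these matrices satisfies
$$
\|S(\nu e^{i\varphi})-\tilde S_\nu\|_{S(\nu)}\le\varepsilon .
$$

*Proof*
Take $\beta$, $\Lambda$ and $\delta$ from (9). Apply Lemmas 2.2 and 2.3 to the pair $(W,\nu T)$, with $x_0=-\log\nu$. This gives the analogue of (10) in the norm $\|\cdot\|_{S(\nu)}$. The real matrices that occur are $W+\nu e^{x_j}T=W+e^{j\pi/\beta}T$, which do not depend on $\nu$. Over the whole band, only indices with
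$$
-\sqrt{2\pi\beta}\le j\pi/\beta\le\log\nu_{\max}+\sqrt{2\pi\beta}
$$
are used. Let $J$ be their number.

Each of these matrices becomes the Laplacian of a connected graph when a ground vertex is added. Apply Theorem 2.2 with accuracy $\delta$ and failure probability $p/J$, retaining the ground vertex, and then delete its row and column. Call the result $\tilde M_j$. By (6) for the pair $(W,\nu T)$,
$$
\|S(e^{j\pi/\beta})-\tilde M_j\|_{S(\nu)}\le2\delta(1+e^{x_j}).
$$
By (7), the error of $\tilde S_\nu=\sum_{j\in\mathcal J}\gamma_j\tilde M_j$ is at most $\varepsilon/2+2\delta\Lambda\le\varepsilon$. $\qquad\Box$

## 3. EXTREMAL EXAMPLES

The weights $\gamma_j$ are large and oscillating, so the exponent $\kappa$ might seem to be a defect of the construction. We now show that no choice of sparsity pattern and entries can improve it.

Throughout this section $\beta$ is sufficiently large in terms of $\varphi$, and
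$$
D=\lceil2\beta^3\rceil,\qquad m=D^4,\qquad k_0=4^m .
$$

**Example 3.1**
Let $L$ be the Laplacian of the cube $\{-1,1\}^m$, with weight $1/2$ on every edge. Its eigenvectors are $\chi_B(x)=\prod_{j\in B}x_j$ for $B\subseteq\{1,\dots,m\}$, with eigenvalues $|B|$. They are orthogonal and have squared length $2^m$. With blocks of order $k_0$, define
$$
W=\begin{bmatrix}2I&-I\\-I&I+\frac{2\cos\theta}\beta\,L\otimes I\end{bmatrix},\qquad
T=\begin{bmatrix}2I&-I\\-I&I+\frac{2\cos\theta}\beta\,I\otimes L\end{bmatrix}.
$$
Both are positive definite, diagonally dominant M-matrices. For $\varphi=\pi/2$, the interior network is a cube of dimension $2m$ with resistors in half of its directions and capacitors in the other half. One terminal is attached to each vertex.

Put
$$
\mathcal L=\frac1\beta\big(e^{-i\theta}L\otimes I+e^{i\theta}I\otimes L\big),\qquad
G=(I+\mathcal L)^{-1}=\int_0^\infty e^{-t}e^{-t\mathcal L}\,dt. \tag{11}
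$$
Since $1+e^{i\varphi}=2e^{i\theta}\cos\theta$, we find that
$$
S=2e^{i\theta}\cos\theta\,(2I-G),\qquad S_0\preceq4I. \tag{12}
$$

We shall test approximations of $G$ against a matrix that has bounded entries but a very large inner product with $G$. It is built from the following polynomial.

**Lemma 3.1**
There is a polynomial $q(z)=\sum_{j=0}^Da_jz^j$ such that
$$
\max_{[-1,1]}|q|\le2,\qquad \sum_{j=0}^D|a_j|\le e^{\pi\beta/2},\qquad
\int_0^\infty e^{-t}|q(\zeta_t)|^2dt\ge\frac{c_0}\beta\,e^{\varphi\beta},
$$
where $\zeta_t=\exp(-te^{i\theta}/\beta)$ and $c_0\in(0,1)$ is an absolute constant.

*Proof*
For $|z|\le1$ define, with the principal branch,
$$
F(z)=\big(1+\beta^2(1-z)\big)^{-1/2-i\beta}=\sum_{j\ge0}a_jz^j .
$$
Clearly $|F|\le1$ on $[-1,1]$. Let $r=\beta^2/(1+\beta^2)$, and let $(a)_j$ be the rising factorial. The binomial series and the product formula $\cosh\pi\beta=\prod_{l\ge0}\big(1+\beta^2/(l+\frac12)^2\big)$ give
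$$
|a_j|=(1-r)^{1/2}\,\frac{|(\frac12+i\beta)_j|}{j!}\,r^j\le e^{\pi\beta/2}(1-r)^{1/2}\,\frac{(\frac12)_j}{j!}\,r^j .
$$
Summation yields $\sum_j|a_j|\le e^{\pi\beta/2}$. Since $(\frac12)_j\le j!$, we also have
$$
\sum_{j>D}|a_j|\le e^{\pi\beta/2}\sqrt{1+\beta^2}\;e^{-D/(1+\beta^2)}\le1
$$
for large $\beta$. Let $q$ be the truncation of $F$ at degree $D$. Then $|q-F|\le1$ on the closed unit disc, and the first two assertions follow.

Now let $1\le t\le2$. The inequality $|1-e^{-w}-w|\le|w|^2/2$, valid for $\operatorname{Re}w\ge0$, gives
$$
\big|1+\beta^2(1-\zeta_t)-t\beta e^{i\theta}\big|\le1+\frac{t^2}2\le\frac{3t}2 .
$$
For $\beta\ge3$, the number $1+\beta^2(1-\zeta_t)$ therefore has modulus at most $3\beta$ and argument at least $\theta-2/\beta$. Consequently
$$
|F(\zeta_t)|\ge(3\beta)^{-1/2}e^{\theta\beta-2}.
$$
This exceeds 2 for large $\beta$, so $|q(\zeta_t)|\ge|F(\zeta_t)|/2$. Integration over $[1,2]$ proves the last assertion. $\qquad\Box$

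**Lemma 3.2**
There is a matrix $Q\in\mathbb C^{k_0\times k_0}$, with all entries of modulus at most 16, such that
$$
\|Q\|_{\rm tr}\le k_0e^{\pi\beta},\qquad \operatorname{tr}(QG)\ge\frac{c_0}\beta\,k_0e^{\varphi\beta}.
$$

*Proof*
For $z\in[-1,1]$, let $X_1,\dots,X_m$ be independent random signs with mean $z$, and let $\bar X$ be their average. The Bernstein operator $(\mathcal Bh)(z)=\mathbb E\,h(\bar X)$ maps the space of complex polynomials of degree at most $D$ into itself. The variance of $\bar X$ is at most $1/m$. Taylor's formula and Markov's inequality for derivatives therefore give
$$
\max_{[-1,1]}|\mathcal Bh-h|\le\frac1{2m}\max_{[-1,1]}|h''|\le\frac{D^4}{2m}\max_{[-1,1]}|h|=\frac12\max_{[-1,1]}|h| .
$$
Hence $\mathcal B$ is invertible on this space, and there is a polynomial $h$ with $\mathcal Bh=q$ and $\max_{[-1,1]}|h|\le4$.

On the cube, expand
$$
h\Big(\frac1m\sum_jx_j\Big)=\sum_B\hat h_B\,\chi_B(x).
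$$
Taking expectations gives $q(z)=\sum_B\hat h_Bz^{|B|}$. By symmetry $\hat h_B$ depends only on $|B|$, so $\sum_B|\hat h_B|=\sum_{j\le D}|a_j|$.

Define a matrix $R$ of order $2^m$ by $R_{xy}=h(x^\top y/m)$. Its entries have modulus at most 4, and $R=\sum_B\hat h_B\chi_B\chi_B^\top$. It follows that
$$
\|R\|_{\rm tr}\le2^me^{\pi\beta/2},\qquad \operatorname{tr}(Re^{-wL})=2^mq(e^{-w})\quad(w\in\mathbb C).
$$
Take $Q=\bar R\otimes R$. The bounds on its entries and on its trace norm are immediate. The two Kronecker factors of $e^{-t\mathcal L}$ are complex conjugates of each other, so
$$
\operatorname{tr}(Qe^{-t\mathcal L})=k_0|q(\zeta_t)|^2 .
$$
The last assertion now follows from (11) and Lemma 3.1. $\qquad\Box$

By strict concavity, $\cos\theta>1-2\theta/\pi$ for $0<\theta<\pi/2$. Thus
$$
\eta:=\pi\cos\theta-(\pi-\varphi)>0 .
$$

**Lemma 3.3**
There is a splitting $G=G_1+G_2$ with
$$
\|G_1\|_\infty\le e^{(\varphi-\eta)\beta},\qquad \|G_2\|_F\le2\sqrt{k_0}\;e^{-(\pi-\varphi+\eta)\beta}.
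$$

*Proof*
Let $t_0=\pi\beta^2/m$. Let $G_1$ and $G_2$ be the parts of the integral (11) over $[0,t_0]$ and $[t_0,\infty)$.

All diagonal entries of $\mathcal L$ equal $m\cos\theta/\beta$, and its off-diagonal part has absolute row sums $m/\beta$. For $t\le t_0$ this gives
$$
\|e^{-t\mathcal L}\|_\infty\le e^{tm(1-\cos\theta)/\beta}\le e^{\pi\beta(1-\cos\theta)}=e^{(\varphi-\eta)\beta},
$$
and the first bound follows.

The matrix $\mathcal L$ is normal. With $w=t\cos\theta/\beta$, summation over its eigenvalues gives
$$
\|e^{-t\mathcal L}\|_F=(1+e^{-2w})^m=\sqrt{k_0}\;e^{-mw}\cosh^mw .
$$
This quantity decreases with $t$. At $t=t_0$ we have $mw=(\pi-\varphi+\eta)\beta$ and $\cosh^mw\le e^{\pi^2\beta^2/(2m)}\le2$. The second bound follows. $\qquad\Box$

**Theorem 3.1**
Let $0<\varphi<\pi$. There are positive constants $\varepsilon_0$, $c$ and $C$, depending only on $\varphi$, with the following property. For $0<\varepsilon\le\varepsilon_0$ and $k\ge\exp(C\log^{12}(1/\varepsilon))$, there are symmetric positive definite, diagonally dominant M-matrices $W$ and $T$, of order at most $2k$, such that every $\varepsilon$-approximation $\tilde S$ of the Schur complement (2) satisfies
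$$
\operatorname{nnz}(\tilde S)\ge c\,k\Big(\varepsilon\log\frac1\varepsilon\Big)^{-2\pi/(\pi-\varphi)}.
$$
The matrix $\tilde S$ need not be symmetric.

*Proof*
Put $\varepsilon'=2\varepsilon\sec\theta$, and define $\beta>0$ by
$$
\varepsilon'=\frac{c_0}{4\beta}\,e^{-(\pi-\varphi)\beta}. \tag{13}
$$
Then $\beta\to\infty$ as $\varepsilon\to0$, and $\beta\le C\log(1/\varepsilon)$ for small $\varepsilon$. Choose $\varepsilon_0$ so small that the preceding lemmas apply and $16e^{-\eta\beta}\le c_0/(4\beta)$. In view of (13), Lemmas 3.2 and 3.3 give
$$
\operatorname{tr}(QG)\ge4k_0\varepsilon'e^{\pi\beta},\qquad 16\|G_1\|_\infty\le\varepsilon'e^{\pi\beta},\qquad \|G_2\|_F\le\sqrt{k_0}\,\varepsilon'. \tag{14}
$$

First let $k=k_0$, and let $\tilde S$ be an $\varepsilon$-approximation in Example 3.1. Define $\tilde G$ by $\tilde S=2e^{i\theta}\cos\theta\,(2I-\tilde G)$, and put $N=\operatorname{nnz}(\tilde G)$. Then $N\le\operatorname{nnz}(\tilde S)+k_0$. By (12) we have $\|G-\tilde G\|_2\le\varepsilon'$, and so
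$$
\|\tilde G-G_1\|_F\le\|\tilde G-G\|_F+\|G_2\|_F\le2\sqrt{k_0}\,\varepsilon' .
$$
Summing over the $N$ nonzero positions of $\tilde G$ and using the Cauchy–Schwarz inequality, we obtain
$$
\sum_{x,y}|\tilde G_{xy}|\le k_0\|G_1\|_\infty+2\sqrt{Nk_0}\;\varepsilon' .
$$
Together with Lemma 3.2 and (14), this yields
$$
\begin{aligned}
4k_0\varepsilon'e^{\pi\beta}\le\operatorname{tr}(QG)
&\le\|Q\|_{\rm tr}\|G-\tilde G\|_2+16\sum_{x,y}|\tilde G_{xy}|\\
&\le2k_0\varepsilon'e^{\pi\beta}+32\sqrt{Nk_0}\;\varepsilon' .
\end{aligned}
$$
Therefore $N\ge k_0e^{2\pi\beta}/256$, and $\operatorname{nnz}(\tilde S)\ge k_0e^{2\pi\beta}/512$ for large $\beta$. By (13),
$$
e^{2\pi\beta}=\Big(\frac{c_0}{4\beta\varepsilon'}\Big)^{\kappa}\ge c\Big(\varepsilon\log\frac1\varepsilon\Big)^{-\kappa},
$$
which proves the bound for $k=k_0$. Note that $\log k_0=m\log4\le C\log^{12}(1/\varepsilon)$.

For $k>k_0$, take the direct sum of $\lfloor k/k_0\rfloor$ copies of the example, and add the missing terminals as a block with $W=T=I$. Both $S$ and $S_0$ are block diagonal. Hence each diagonal block of an $\varepsilon$-approximation is an $\varepsilon$-approximation for the corresponding copy. Since $k_0\lfloor k/k_0\rfloor\ge k/2$, the bound follows with half the constant. $\qquad\Box$

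**Corollary 3.1**
Fix $0<\varphi<\pi$.

(a) For no $\kappa'<\kappa$ and no fixed $a\ge0$ can the bound in Theorem 2.3 be replaced by $O(k\varepsilon^{-\kappa'}\log^an)$.

(b) The lower bound of Theorem 3.1 also holds, with other constants, for the number of nonzeros of any preconditioner $P$ with $\varrho(P)\le\varepsilon$.

*Proof*
For (a), take $k=k_0$ and $n=2k_0$, so that $\log n\le C\log^{12}(1/\varepsilon)$, and let $\varepsilon\to0$.

For (b), use the notation of Corollary 2.1 and put $E=I-\hat P^{-1}\hat S$. Then $\hat P=\hat S(I-E)^{-1}$. If $\|E\|_2\le\varepsilon\le1/2$, then (6) gives $\|\hat P-\hat S\|_2\le2\varepsilon\sec\theta$. Apply Theorem 3.1 with this accuracy. $\qquad\Box$

**Remark 3.1**
In Example 3.1 the extra nonzeros are caused by the elimination itself. Applying Theorem 2.1 to $W$ and $T$ separately gives a matrix $\tilde A$ with $O(k_0/\varepsilon^2)$ nonzeros and $\|A-\tilde A\|_H=O(\varepsilon)$, where $H=W+T$. Since $\|A^{-1}\|_{H^{-1}}\le\sec\theta$, we get $\|A^{-1}-\tilde A^{-1}\|_{H^{-1}}=O(\varepsilon)$ for small $\varepsilon$. The leading blocks of $A^{-1}$ and $H^{-1}$ are $S^{-1}$ and $S_0^{-1}$. Passing to these blocks and inverting with the help of (6), we see that the Schur complement of $\tilde A$ is an $O(\varepsilon)$-approximation of $S$.

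For this example with $\varphi=\pi/2$, keeping the $k_0$ interior unknowns thus costs $O(\varepsilon^{-2})$ nonzeros per terminal. Removing them costs $\varepsilon^{-4}$, up to logarithms.

## 4. CONCLUDING REMARKS

The PGSOR method shows that one real matrix $\omega W+T$ suffices to solve a complex symmetric system at a fixed rate. We have shown that, for matrices of factor width at most two, a short sequence of these real matrices also determines every Schur complement to any prescribed accuracy. This gives sparse approximations whose size is linear in the number of retained unknowns, for any number of eliminated unknowns and any magnitudes of the entries. The optimal exponent of the accuracy is $2\pi/(\pi-\varphi)$. It tends to the real value 2 as $\varphi\to0$, equals 4 for $W+iT$, and is unbounded as $\varphi\to\pi$.

These are worst-case results. We have not optimized the constants or tested the construction numerically, and the extremal examples are very large. The two sides of (3) differ by the factor $\log^\kappa(1/\varepsilon)$, and we do not know the exact order when $k$ is only polynomial in $1/\varepsilon$. We also do not know whether auxiliary unknowns, as in Remark 3.1, can lower the exponent for all admissible pairs.
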